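# Locally Private Reinforcement Learning with Finite Diameter and Heavy-tailed Rewards: The Privacy Level Decouples from the Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study locally differentially private (LDP) learning in a Markov decision process (MDP) that is never reset. The MDP has $S$ states, $A$ actions and diameter $D$, and its rewards have a bounded $(1+v)$-th moment for some $v\in(0,\infty]$. Each user holds $H$ consecutive steps and sends one $\epsilon$-LDP message. For $\epsilon\le1$ and all horizons $T$ above a polynomial threshold, we prove that the minimax regret is, up to logarithmic factors,

$$
S\sqrt{ADT}+\frac{S\sqrt{A\min\{H,D\}\,T}}{\epsilon}+T\Big(\frac{S^2A}{\epsilon^2HT}\Big)^{\frac{v}{2(1+v)}} .
$$

For bounded rewards and $H=1$ this is $S\sqrt{AT}\,(\sqrt D+1/\epsilon)$, whereas the usual analysis of noisy counts gives the product $D/\epsilon$. Longer sessions raise the regret for bounded rewards, but only until $H=D$. For heavy-tailed rewards they lower the leading term. The main new tool is a reduction of private learning in any communicating MDP to a linear bandit of dimension $SA$ in which users report only their reward. It needs no mixing assumption.

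## 1 Introduction

Regret bounds for private reinforcement learning (RL) usually assume that every user starts a fresh episode. Many systems have no such reset. In a queue, an inventory or a long-running service, each user inherits the state left by the previous one. Two lengths that coincide in the episodic model then come apart. One is the length $H$ of the record that must be protected. The other is the time over which a decision has consequences, measured by the diameter $D$.

Wu, Zhou, Chowdhury and Wang (2023) introduced private episodic RL with heavy-tailed rewards, and closed by asking about MDPs with finite diameter. Their method, like most private tabular algorithms, adds noise of order $1/\epsilon$ to transition counts. Errors in transitions are then multiplied by a value function of size $D$. This suggests that the price of local privacy is proportional to $D/\epsilon$.

We show that over long horizons it is not. Define

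$$
\mathfrak R=S\sqrt{ADT}+\frac{S\sqrt{A\min\{H,D\}T}}{\epsilon}+T\Big(\frac{S^2A}{\epsilon^2HT}\Big)^{\frac{v}{2(1+v)}},\qquad \Xi=\frac{DSAH}{\epsilon}.
$$

**Theorem 1 (Minimax regret).** *There are absolute constants $c,C>0$ with the following property. Let $S\ge10$, $A\ge2$, $D\ge16\log_2S$, $H\ge1$, $\epsilon\in(0,1]$, $v\in(0,\infty]$ and $T\ge\Xi^{C(1+1/v)}$. Then the minimax expected regret of $\epsilon$-LDP learning lies between $c\,\mathfrak R$ and $C\,\mathfrak R\log^3T$.*

To our knowledge, these are the first regret bounds for this problem. Our contributions are the following.

1. We give an optimistic algorithm that attains the third term of $\mathfrak R$. It is optimal when the tails are heavy enough. Its leading term is free of $D$ and decreases with $H$.

2. We give an elimination algorithm that attains $\mathfrak R$ in the remaining cases, which include bounded rewards. This is the main result. It learns the effect of transitions on the value function from reports of cumulative reward, which need far less noise. The obstacle is that the bias function of a communicating MDP is unstable under small changes of the model. We overcome it with short randomized probes.

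3. We prove a matching lower bound for each of the three terms, against sequentially interactive mechanisms. The proof accounts for the information that passes between users through the hidden state.

Table 1 compares the bounds. Related work and all proofs are in the appendix.

| Setting | Rewards | Upper bound | Lower bound |
|---|---|---|---|
| Continuing, not private | Bounded | $\sqrt{DSAT}$ (Zhang and Ji, 2019) | $\sqrt{DSAT}$ (Jaksch et al., 2010) |
| Episodic, LDP (Richard, 2026) | Bounded | $S^2\sqrt{AH^3T}/\epsilon$ | $S\sqrt{AHT}/\epsilon$ |
| Episodic, LDP (Wu et al., 2023) | Heavy-tailed | order $T^{\frac{2+v}{2+2v}}$ | order $T^{\frac1{1+v}}$ |
| **Continuing, LDP (here)** | Bounded | $S\sqrt{AT}\big(\sqrt D+\sqrt{\min\{H,D\}}/\epsilon\big)$ | same |
| **Continuing, LDP (here)** | Heavy-tailed | $\mathfrak R$ | same |

*Table 1. Regret for large $T$ and $\epsilon\le1$, without logarithmic factors.*

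## 2 Preliminaries

### 2.1 Communicating MDPs with Heavy-tailed Rewards

The MDP has at most $S\ge2$ states and $A\ge2$ actions. At step $t$, the reward $r_t$ and the next state $s_{t+1}$ are drawn from a fixed unknown law that depends on $(s_t,a_t)$. We assume $\mathbb E[|r_t|^{1+v}\mid s_t,a_t]\le1$, where $v=\infty$ means $|r_t|\le1$. The kernel $P$ has diameter at most $D\ge1$: any state can be reached from any other in at most $D$ expected steps.

The regret is $T$ times the optimal average reward, minus $\mathbb E\sum_{t\le T}r_t$. The initial state is arbitrary. The parameters $S,A,D,H,v,\epsilon,T$ are known.

For a function $f$ on state-action pairs, let $g(f,P)$ be its optimal long-run average. This is monotone and convex in $f$. There is a *bias function* $h$ with

$$
g(f,P)+h(s)=\max_a\,(f+Ph)(s,a),
$$

and every such $h$ satisfies $\mathrm{sp}(h)\le D\,\mathrm{sp}(f)$, where $\mathrm{sp}=\max-\min$ (Puterman, 1994; Bartlett and Tewari, 2009). We center $h$ so that $\|h\|_\infty=\mathrm{sp}(h)/2$. The *gap function* is $\gamma=g(f,P)+h-f-Ph\ge0$. A deterministic stationary policy is *greedy* if $\gamma$ vanishes on its actions. Under any strategy,

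$$
n\,g(f,P)-\mathbb E\sum_{t\le n}f(s_t,a_t)=\mathbb E\sum_{t\le n}\gamma(s_t,a_t)+\mathbb E[h(s_{n+1})-h(s_1)].\tag{1}
$$

### 2.2 LDP in Continuing Reinforcement Learning

Time is divided into $K=T/H$ sessions of $H$ steps, one per user. Each session starts in the state where the previous one ended. Before session $k$, the server chooses a possibly randomized Markov rule $\pi_t(\cdot\mid s)$ for each of its steps, and a channel $Q_k$. These choices may depend on earlier messages and on the server's coins. The user follows the rules, observes her trajectory $\omega$, and sends one draw from $Q_k(\cdot\mid\omega)$. The server sees nothing else.

**Definition 1.** The learner is $\epsilon$-LDP if every channel it may choose satisfies $Q_k(E\mid\omega)\le e^\epsilon Q_k(E\mid\omega')$ for all trajectories $\omega,\omega'$ and events $E$.

This is the trajectory-level definition of Garcelon et al. (2021) and Wu et al. (2023). As usual, information present in several users' records is protected only at the corresponding group level.

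Throughout, $C$ and $c$ denote absolute constants, numbered constants are sufficiently large, and $\iota=\log T$. We assume $T\ge S^2AH/\epsilon^2$ and put

$$
\beta=\frac{S\sqrt A}{\epsilon\sqrt{HT}}\le\frac1H,\qquad \tau=\beta^{-1/(1+v)} .
$$

The third term of $\mathfrak R$ is $T\tau\beta$. Our algorithms use the reward $\bar r_t$ clipped to $[-\tau,\tau]$. Let $r(s,a)\in[-1,1]$ be its mean, and write $M=(r,P)$ and $g^*=g(r,P)$. Clipping changes each mean by at most $\tau\beta$, so it changes the regret by at most $2T\tau\beta$. Also,

$$
\mathbb E[\bar r_t^2\mid s_t,a_t]\le 1+\tau^2/H,\tag{2}
$$

because this moment is at most $\tau^{1-v}=\tau^2\beta$ for $v\le1$, and at most $1$ otherwise.

A *model* is a pair $(r',P')$ with $|r'|\le1$ and diameter at most $D$. Its bias functions satisfy $\|h'\|_\infty\le D$.

## 3 Private Optimism for Heavy-tailed Rewards

Our first algorithm is a private form of UCRL2 (Jaksch et al., 2010). It keeps a set of *plausible* models and a width $w(s,a)$. Initially all models are plausible and $w=6D$. A parameter $\Gamma\ge0$ rewards visits to uncertain pairs, which Section 4 will need.

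**Algorithm 1: Private-Heavy-UCRL$(m,\Gamma)$.** Run $m$ epochs of $m$ sessions each. In each epoch:

1. Choose a plausible $(r',P')$ that maximizes $g(r'+\Gamma w,P')$ to within $1/T$. Send a greedy policy $\pi$ of $(r'+\Gamma w,P')$.
2. Each user sends her $S^2$ transition counts, each with $\mathrm{Lap}(4H/\epsilon)$ noise. She also sends her sum of $\bar r_t$ at each state, with $\mathrm{Lap}(4G_1/\epsilon)$ noise, where $G_1=2H+10\tau\iota$. If $\sum|\bar r_t|>G_1$, she first replaces these sums by zero.
3. Credit the entries for state $s$ to the pair $(s,\pi(s))$. Let $\tilde N(s,a,s')$ and $\tilde R(s,a)$ be the running totals, let $\tilde N(s,a)=\sum_{s'}\tilde N(s,a,s')$, and let $k(s,a)$ count the sessions so far with $\pi(s)=a$.
4. Put $E_1=C_1SH\iota m/\epsilon$ and $E_2(s,a)=C_1G_1\iota\sqrt{k(s,a)}/\epsilon$. Keep only the models that satisfy, at every pair,
$$
\|\tilde N(s,a,\cdot)-\tilde N(s,a)P'(\cdot|s,a)\|_1\le E_1,\qquad |\tilde R-\tilde Nr'|\le E_1+E_2 .
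$$
Where $\tilde N(s,a)>0$, replace $w$ by $\min\{w,(2E_2+6DE_1)/\tilde N\}$.

Here and below, if a required object does not exist, the server plays arbitrarily and asks for nothing. By construction, any two plausible models satisfy

$$
|r'-r''|(s,a)+2D\,\|P'(\cdot|s,a)-P''(\cdot|s,a)\|_1\le w(s,a).\tag{3}
$$

**Lemma 1 (Privacy and utility).** *Algorithm 1 is $\epsilon$-LDP. Let $W=C_2\iota^3(\tau S\sqrt A+DS^2AH)/\epsilon$, and stop the run after $T$ steps if necessary. With probability at least $1-1/T$, the model $M$ stays plausible and*

$$
\sum_t\big(g^*-r(s_t,a_t)\big)\le(1+D\Gamma)Wm .
$$

*On the same event, if the run is completed, its final width satisfies*

$$
g(r+\Gamma w,P)\le g^*+\frac{(1+D\Gamma)W}{mH}.
$$

Taking $\Gamma=0$ and $m=\lceil\sqrt K\rceil$, and adding the clipping error, gives the following bound.

**Theorem 2 (Regret of Private-Heavy-UCRL).** *For $T\ge S^2AH/\epsilon^2$, the expected regret is at most*

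$$
C\iota^3\Big(T\tau\beta+\frac{DS^2A\sqrt{HT}}{\epsilon}\Big).
$$

**Remark 1.** If $\tau\ge DSH\sqrt A$, the first term dominates and the bound is at most $C\iota^3\mathfrak R$. For each finite $v$, this holds once $T$ is large enough. Longer sessions help because a user rarely holds more than one very large reward, so one dose of noise covers all $H$ of her steps. For light tails the second term dominates, and it contains the product $D/\epsilon$.

## 4 Private Policy Elimination

Suppose that $\pi$ is greedy for a model $(r',P')$ with gain $g'$ and bias $h'$. On the pairs played by $\pi$,

$$
r=g'+(h'-Ph')+\big[(r-r')+(P-P')h'\big].\tag{4}
$$

The term $h'-Ph'$ telescopes in expectation along a trajectory. Cumulative reward therefore measures the Bellman error in brackets, although no user reports a quantity of size $D$.

To exploit this we must learn how often each policy visits each pair. We must also handle the dependence of $h'$ on $\pi$. Nearly identical models can have very different bias functions, so the brackets involve $S^2A$ unknown parameters. We will reduce this number to $SA$ at a cost of $O(\sqrt T)$ regret.

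By Remark 1, we may assume $\tau<DSH\sqrt A$. Set

$$
\Lambda=C_3\iota^3DS^2AH/\epsilon\ \ge W,\qquad \lambda=\lceil\Lambda^{c_\star}\rceil,\qquad \eta_0=\lambda^{-20},\qquad \eta_1=\Lambda^4/\sqrt T,
$$

$$
\kappa=\lambda^{-6},\qquad \rho=\lambda^{-7},\qquad \ell=\lambda^{12},\qquad N=\lceil\sqrt T/\lambda^4\rceil .
$$

Let $L\in[\Lambda\sqrt T,2\Lambda\sqrt T]$ be a multiple of $\ell$, and let $B=2L\eta_1+6D$.

We write $x\preceq y$ if $x\le\Lambda^Cy$ for an absolute $C$ that does not depend on $c_\star$. For example, $B\preceq1$. The absolute constant $c_\star$ is chosen last, larger than the finitely many exponents that occur. We assume $T\ge\lambda^{100}$, which follows from $T\ge\Xi^C$ for a large absolute $C$. In particular $\eta_1\le\eta_0$.

To *query* a known function $f$ of one step, the server asks for its value plus $\mathrm{Lap}(2H\|f\|_\infty/\epsilon)$ noise. One query per step is $\epsilon$-LDP.

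**Algorithm 2 (Private-Heavy-PE)** consists of the following four stages.

### 4.1 Stage 1: Candidate Policies

Run Algorithm 1 twice with fresh counters. The first run has $\Gamma=6D/\eta_0$ and $m=\lceil(1+D\Gamma)\Lambda\rceil$. The second has $\Gamma=2$ and $m=\lceil\sqrt T/\Lambda^2\rceil$.

Let $\mathcal V_1$ contain the models plausible in both runs, and let $w$ be the smaller of the two widths. Let $\Pi$ be the set of greedy policies of models in $\mathcal V_1$, so that $|\Pi|\le A^S$. For each $\pi\in\Pi$, fix a model $(r_\pi,P_\pi)\in\mathcal V_1$, with gain $g_\pi$ and bias $h_\pi$, for which $\pi$ is greedy.

**Lemma 2.** *Suppose that the event of Lemma 1 holds for both runs. Then:*

*(a) $M\in\mathcal V_1$ and $w\le\eta_0$.*

*(b) Every model in $\mathcal V_1$ has optimal gain within $\eta_1$ of $g^*$.*

*(c) If $\pi\in\Pi$ is run for $n\le L$ steps from any state, then $\mathbb E\sum w\le B$ and $|ng^*-\mathbb E\sum r|\le2B$.*

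The remaining lemmas of this section are conditional on a Stage 1 history in this event.

The later stages are organized in *rounds*. Fix a model in $\mathcal V_1$, a state $s_\circ$, and a stationary policy $\pi_\circ$ that reaches $s_\circ$ from every state in at most $D$ expected steps in that model. A round has three parts.

1. Run $\pi_\circ$ for a random number of steps. This number is a sum of $\lceil\log_2T\rceil$ independent uniform variables on $\{0,\dots,\lceil4D\rceil-1\}$.
2. Play an *episode* of $L$ steps.
3. Finish the current session arbitrarily.

At most $\Lambda$ steps of a round lie outside its episode.

**Lemma 3.** *There is a known law $\nu$ such that, given everything before a round, the law of the episode's first state is within total variation $2\Lambda\eta_0$ of $\nu$.*

Let $J_{M'}(\pi,f)$ be the expectation of $\sum_{j\le L}f_j(s_j,a_j)$ when $\pi$ is run in the model $M'$ from $\nu$. Here $f$ may depend on the step $j$. Write $J=J_M$.

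### 4.2 Stage 2: Visit Frequencies

To *measure* $J(\pi,f)$, where $|f_j|\le w$, play $N$ rounds of $\pi$, query $f_j$ at step $j$, and average the episode totals.

Let $\mathcal V$ contain the models of $\mathcal V_1$ in which the first bound of Lemma 2(c) holds for all $\pi\in\Pi$ and all initial states. Repeat the following steps at most $\Lambda$ times.

1. Find $M_1,M_2\in\mathcal V$, $\pi\in\Pi$ and a time-independent $f$ with $|f|\le w$ such that $|J_{M_1}(\pi,f)-J_{M_2}(\pi,f)|>1$. Stop if there are none.
2. For $i=1,2$, let $u^i_j(s)$ be the expected sum of $f$ over steps $j,\dots,L$ under $\pi$ in $M_i$, given $s_j=s$. Put $f_j^{i,s,s'}(x,a)=\mathbb 1\{x=s\}\,w(x,a)\,u^i_{j+1}(s')/B$ and
$$
\mathcal E_i(P')=J_{M_i}(\pi,f)-J(\pi,f)+B\sum_{s,s'}\frac{(P'-P_i)(s'|s,\pi(s))}{w(s,\pi(s))}\,J(\pi,f^{i,s,s'}).
$$
3. Measure the $2S^2+1$ unknown values of $J$ to obtain estimates $\hat{\mathcal E}_i$. Delete each model with $|\hat{\mathcal E}_i(P')|>1/(8\Lambda)$ for some $i$.

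Now choose $M_0=(r_0,P_0)$ in $\mathcal V$, or in $\mathcal V_1$ if $\mathcal V$ is empty. Let $g_0,h_0,\pi_0$ be its gain, a bias function and a greedy policy. Let $\phi(\pi)\in\mathbb R^{SA}$ be the expected visit counts of an episode of $\pi$ in $M_0$, started from $\nu$.

**Lemma 4.** *Except with probability $\preceq1/\lambda$, we have $|J(\pi,f)-\langle\phi(\pi),f\rangle|\le1$ for all $\pi\in\Pi$ and all time-independent $f$ with $|f|\le w$.*

### 4.3 Stage 3: Probes

Put

$$
u_\pi=h_\pi-h_0,\qquad e_\pi=(P-P_0)u_\pi,\qquad \vartheta=r-r_0+(P-P_0)h_0 .
$$

By (3), $|e_\pi|\le w$ and $|\vartheta|\le w$. The Bellman error in (4) splits as

$$
r-r_\pi+(P-P_\pi)h_\pi=\big[r_0-r_\pi+(P_0-P_\pi)h_\pi\big]+\vartheta+e_\pi .\tag{5}
$$

The first part is known, and $\vartheta$ does not depend on $\pi$. It remains to estimate the contribution of $e_\pi$.

Fix $\pi$, write $u=u_\pi$, and define the known drift $\delta(s,a)=P_0u(s,a)-u(s)$. Querying $\delta$ would estimate $J(\pi,e_\pi)$, but $\delta$ can be of order $D$ at rarely visited states. We therefore occasionally use a policy under which the drift is small at every state.

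Let $\mathcal C=\{s:\delta(s,\pi(s))>\kappa\}$. The policy $\bar\pi$ agrees with $\pi$ outside $\mathcal C$. On $\mathcal C$, it mixes $\pi(s)$ and $\pi_0(s)$ so that the mean of $\delta$ is exactly $\kappa$. Let $\bar\delta(s)$ be the mean of $\delta(s,\cdot)$ under $\bar\pi$.

In a *probed round*, the episode is cut into windows of $\ell$ steps. Each window independently uses $\bar\pi$ with probability $\rho$, and uses $\pi$ otherwise. For a $\bar\pi$-window starting at time $t$, the server obtains a noisy version of

$$
u(s_{t+\ell})-u(s_t)-\sum_{j=0}^{\ell-1}\bar\delta(s_{t+j})\tag{6}
$$

with one query per step. The two terms in $u$ are included in the first and last queries. Let $X$ be the sum of all answers in the round, divided by $\rho$.

**Lemma 5 (Probe lemma).** *The policy $\bar\pi$ is well defined. Given everything before a probed round,*

$$
|\mathbb EX-J(\pi,e_\pi)|\preceq1/\lambda,\qquad \mathbb EX^2\preceq\sqrt T/\lambda^5,
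$$

*and the expected regret of the round is $\preceq\lambda^3$.*

The number $\Omega(\pi)=\langle\phi(\pi),e_\pi\rangle$ is a linear function of the known vector $\phi(\pi)\otimes u_\pi\in\mathbb R^{S^2A}$. Stage 3 chooses a barycentric spanner of these vectors (Appendix B). For each of its at most $S^2A$ policies, it averages $X$ over $N$ probed rounds. It then extends the estimates linearly to $\hat\Omega(\pi)$ for all $\pi\in\Pi$. Define the known offset

$$
b(\pi)=L(g_\pi-g_0)+\langle\phi(\pi),\,r_0-r_\pi+(P_0-P_\pi)h_\pi\rangle+\hat\Omega(\pi).
$$

### 4.4 Stage 4: A Linear Bandit

Let $G=C_4\iota\big(\tau+\sqrt{H\min\{H,D\}}\big)$ and $\sigma^2=D+G^2/(H\epsilon^2)$. In a round of $\pi$, each user sums $\bar r_t-g_0$ over her steps in the episode. She clips the sum to $[-G,G]$ and sends it with $\mathrm{Lap}(2G/\epsilon)$ noise. Let $Z$ be the total of these messages minus $b(\pi)$.

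**Lemma 6.** *Except on an event of Stages 2 and 3 with probability $\preceq1/\lambda$, the following holds for every $\pi\in\Pi$. We have $|J(\pi,r)-Lg_0-b(\pi)-\langle\phi(\pi),\vartheta\rangle|\le\Lambda$. Moreover, given everything before a round of $\pi$,*

$$
|\mathbb EZ-\langle\phi(\pi),\vartheta\rangle|\le\Lambda,\qquad \mathbb EZ^2\le C_5L\sigma^2 .
$$

Put $\mathsf s^2=C_5SAL\sigma^2$ and $\iota'=S\log A+3\iota$. Start with all of $\Pi$. Phase $j=1,2,\dots$ has $2^j$ rounds and proceeds as follows.

1. Compute a Kiefer–Wolfowitz design on the features of the surviving policies, with second-moment matrix $V$. Draw the policy $\pi_k$ of each round from this design.
2. For each surviving $\pi$, clip $\phi(\pi)^\top V^+\phi(\pi_k)Z_k$ at $\pm\mathsf s\sqrt{2^j/\iota'}$. Average over the phase and add $b(\pi)$.
3. Delete the policies whose score is more than $2\Delta_j$ below the best score, where $\Delta_j=C_6\mathsf s\sqrt{\iota'/2^j}+\Lambda\sqrt{SA}$.

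**Theorem 3 (Regret of Private-Heavy-PE).** *Algorithm 2 is $\epsilon$-LDP. If $\tau<DSH\sqrt A$ and $T\ge\Xi^C$, its expected regret is at most $C\iota^{3/2}\mathfrak R$.*

**Remark 2.** Theorems 2 and 3 give the upper bound in Theorem 1, with a threshold on $T$ that is uniform in $v$. For bounded rewards and $\epsilon\ge\sqrt{H/D}$, the rate is $S\sqrt{ADT}$ whatever the value of $\epsilon\le1$. In this range, stronger privacy costs only a constant factor.

**Remark 3.** Stage 1 learns every transition to a fixed accuracy. This uses both the finite diameter and the lower bound on $T$. We make no claim that the decoupling holds for short horizons, or when only the span of the bias is bounded.

## 5 Lower Bounds

Let $n$ be the largest power of $4$ with $2n+2\le S$, so that $n\ge\max\{4,S/10\}$. The hard instances start at a hub $o$, which pays $0$. There are $n$ *contexts*, which form the leaves of a complete binary tree. We call its inner nodes *tree nodes*.

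At the hub, action $1$ leads to a uniformly random context, and every other action leads to the root. At a tree node, action $1$ moves left, the other actions move right, and the reward is $-1$. The tree keeps the diameter small but is costly to use.

An instance is indexed by $\theta\in\{0,1,\dots,A\}^n$. The good action at context $x$ is $\theta_x$, and $\theta_x=0$ means that there is none. We use two families.

**Rare transitions.** Contexts pay $0$. Action $a$ at $x$ leads to a state $+$ with probability $p(1+\Delta\mathbb 1\{a=\theta_x\})$, and to $o$ otherwise. The state $+$ leads to a state $+'$. From $+'$ the system moves to $o$ with probability $p$, and back to $+$ otherwise. Both $+$ and $+'$ pay $1$. Here $8/D\le p\le1/4$ and $\Delta\le1$.

**Rare rewards.** Every context leads to $o$. The good action pays $\tau$ with probability $\beta'\le\beta$. All other rewards at contexts are $0$.

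Both families satisfy the moment assumption. Their diameters are at most $2\log_2n+3+D/2\le D$.

**Theorem 4 (Regret lower bound).** *Under the assumptions of Theorem 1, every $\epsilon$-LDP learner has expected regret at least $c\,\mathfrak R$ on one of these instances.*

**Remark 4.** The first term of $\mathfrak R$ exceeds the non-private rate by $\sqrt S$. The server may see that a long stay at $+$ has begun, but it cannot see which context caused it. The second term comes from stays short enough to be hidden within a few sessions. The third comes from rare rewards.

## 6 Conclusion and Future Work

We determined the long-horizon minimax regret of locally private RL in finite-diameter MDPs, up to logarithms, in all of $S,A,D,H,\epsilon,v$ and $T$. This answers the finite-diameter question of Wu et al. (2023) in the local model.

Several questions remain. The threshold on $T$ is a polynomial of large degree, and we have not determined the regret below it. Our algorithms search over models and policies and are not computationally efficient. We also assume that $D$ and the moment parameters are known.

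## References

- Acharya, Canonne and Tyagi (2019). Inference under information constraints: lower bounds from chi-square contraction. COLT.
- Atar and Zeitouni (1997). Lyapunov exponents for finite state nonlinear filtering. SIAM J. Control Optim.
- Awerbuch and Kleinberg (2008). Online linear optimization and adaptive routing. JCSS.
- Barnes, Chen and Özgür (2020). Fisher information under local differential privacy. IEEE JSAIT.
- Bartlett and Tewari (2009). REGAL: a regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI.
- Birkhoff (1957). Extensions of Jentzsch's theorem. Trans. AMS.
- Bubeck, Cesa-Bianchi and Lugosi (2013). Bandits with heavy tail. IEEE Trans. Inf. Theory.
- Camilleri, Jamieson and Katz-Samuels (2021). High-dimensional experimental design and kernel bandits. ICML.
- Chowdhury and Zhou (2022). Differentially private regret minimization in episodic Markov decision processes. arXiv:2112.10599.
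- Duchi, Jordan and Wainwright (2018). Minimax optimal procedures for locally private estimation. JASA.
- Efroni, Merlis and Mannor (2021). Reinforcement learning with trajectory feedback. AAAI.
- Freedman (1975). On tail probabilities for martingales. Ann. Probab.
- Garcelon, Perchet, Pike-Burke and Pirotta (2021). Local differential privacy for regret minimization in reinforcement learning. arXiv:2010.07778.
- Jaksch, Ortner and Auer (2010). Near-optimal regret bounds for reinforcement learning. JMLR.
- Jiang, Krishnamurthy, Agarwal, Langford and Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. ICML.
- Kiefer and Wolfowitz (1960). The equivalence of two extremum problems. Canad. J. Math.
- Lattimore, Szepesvári and Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. ICML.
- Levy, Sun, Amin, Kale, Kulesza, Mohri and Suresh (2021). Learning with user-level privacy. NeurIPS.
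- Puterman (1994). *Markov Decision Processes*. Wiley.
- Qiao and Wang (2023). Near-optimal differentially private reinforcement learning. arXiv:2212.04680.
- Richard (2026). Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.
- Tao, Wu, Zhao and Wang (2022). Optimal rates of (locally) differentially private heavy-tailed multi-armed bandits. arXiv:2106.02575.
- Vietri, Balle, Krishnamurthy and Wu (2020). Private reinforcement learning with PAC and regret guarantees. arXiv:2009.09052.
- Wu, Zhou, Chowdhury and Wang (2023). Differentially private episodic reinforcement learning with heavy-tailed rewards. arXiv:2306.01121.
- Yang (2026). A lower bound of order $H^2S\sqrt K/\varepsilon$ on minimax regret in locally private tabular reinforcement learning. arXiv:2612.20637.
- Zamir, Zurek and Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
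- Zhang and Ji (2019). Regret minimization for reinforcement learning by evaluating the optimal bias function. NeurIPS.
- Zhang, Zhou and Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS.
- Zhou and Zhang (2024). Locally private and robust multi-armed bandits. NeurIPS.
- Zhuang and Sui (2021). No-regret reinforcement learning with heavy-tailed rewards. arXiv:2102.12769.

# Appendix

## A Related Work and Challenges

Private episodic RL was studied by Vietri et al. (2020), Garcelon et al. (2021), Chowdhury and Zhou (2022), and Qiao and Wang (2023). Richard (2026) found the LDP rate $S\sqrt{AK}/\epsilon$ for tabular contextual bandits. We use two ideas from that paper: sending deterministic policies to save a factor $\sqrt A$, and using random contexts in lower bounds. Yang (2026) proved a larger episodic lower bound for channels fixed in advance.

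Truncation for heavy-tailed bandits goes back to Bubeck et al. (2013), and Zhuang and Sui (2021) applied it to MDPs. Tao et al. (2022) introduced the private bandit problem. The exponent of $T$ in our third term is known from LDP mean estimation (Duchi et al., 2018) and bandits (Zhou and Zhang, 2024), and it appears in the upper bound of Wu et al. (2023). Clipping a user's sum at its concentration radius is standard in user-level privacy (Levy et al., 2021).

Without privacy, the optimal average-reward rate is also known up to lower-order terms (Zhang and Ji, 2019; Zamir et al., 2026). Zhang and Ji already use cumulative rewards to learn about the bias. Efroni et al. (2021) treat cumulative reward as linear feedback, with observed trajectories.

Several components of our proofs are borrowed. The counting argument in Stage 2 follows Jiang et al. (2017). The split (5) is a reference decomposition in the spirit of Zhang et al. (2020). Stage 4 combines the elimination method of Lattimore et al. (2020) with the estimator of Camilleri et al. (2021). The lower bound uses orthogonality in the manner of Acharya et al. (2019) and Barnes et al. (2020), and filter contraction as in Atar and Zeitouni (1997).

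**Challenges.** First, the server never sees the state, and nearly optimal policies may mix arbitrarily slowly. Their visit frequencies cannot be read off a rough model. Second, no single reference function is close to all plausible bias functions. The probe lemma measures the difference with both small noise and small regret. Third, in the lower bound consecutive users share a state. Revealing that state to the server would make the sessions conditionally independent, but it would lose the factor $1/\epsilon$.

## B Notations and Technical Lemmas

In sums along a trajectory we often omit the argument $(s_t,a_t)$. We use the following standard facts.

**Concentration** (Freedman, 1975). Suppose that martingale differences are bounded by $b$ and their conditional variances sum to at most $V$. Then their sum has absolute value at most $\sqrt{2Vx}+bx$ with probability at least $1-2e^{-x}$. For $x\ge1$, a sum of $k$ independent $\mathrm{Lap}(b)$ variables has absolute value at most $Cbx\sqrt k$ with the same probability.

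**Averages.** Suppose that $X_1,\dots,X_N$ have conditional means within $b$ of a number $x$, and conditional second moments at most $V$. Then their average has mean squared error at most $2b^2+2V/N$ about $x$.

**Designs** (Kiefer and Wolfowitz, 1960; Awerbuch and Kleinberg, 2008). A finite set in $\mathbb R^d$ carries a distribution whose second-moment matrix $V$ has the span of the set as its range and satisfies $x^\top V^+x\le d$ throughout the set. The set also contains a basis of its span in which every member has coefficients in $[-1,1]$. Such a basis is a *barycentric spanner*.

**Contraction** (Birkhoff, 1957). For positive vectors in $\mathbb R^2$, let $d_{\rm H}(\mu,\mu')=|\log(\mu_1/\mu_2)-\log(\mu'_1/\mu'_2)|$. A $2\times2$ matrix with entries in $[a,b]\subset(0,\infty)$ contracts $d_{\rm H}$ by a factor less than $1$ that depends only on $b/a$.

**Lemma 7.** *For a homogeneous Markov chain and $f\ge0$, if $\mathbb E_s\sum_{j\le n}f(s_j)\le b$ for every $s$, then $\mathbb E_s\big(\sum_{j\le n}f(s_j)\big)^2\le2b^2$.*

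*Proof.* Bound the square by $2\sum_jf(s_j)\sum_{k\ge j}f(s_k)$ and condition on $s_j$. ∎

## C Proofs of Section 3

### Proof of Lemma 1

The two arrays sent by a user have $\ell_1$ sensitivities $2H$ and $2G_1$. Each is therefore released with privacy level $\epsilon/2$.

**Concentration.** We have $|\bar r_t|\le\tau$, with conditional mean at most $1$. Hence $\mathbb E\exp(\sum|\bar r_t|/\tau)\le e^{2H/\tau}$ over a session, and $\sum|\bar r_t|>G_1$ has probability at most $T^{-10}$.

The noise terms credited to a pair form an initial segment of an i.i.d. sequence, and so do the observations at that pair. Apply Appendix B with a union bound over entries and segment lengths. Let $N(s,a)\le Hk(s,a)\le Hm^2$ be the true count. By (2), the sampling error of the reward sum is at most $C\iota(\sqrt H+\tau)\sqrt{k(s,a)}$. Its Laplace error is at most $CG_1\iota\sqrt{k(s,a)}/\epsilon$. Each transition count has total error at most $CH\iota m/\epsilon$. Thus, with probability at least $1-1/(2T)$, the model $M$ is always plausible and $|\tilde N(s,a)-N(s,a)|\le E_1$.

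**Widths.** Considering the cases $N(s,a)\ge2E_1$ and $N(s,a)<2E_1$ gives

$$
w(s,a)\le C\,\frac{E_2(s,a)+DE_1}{N(s,a)+E_1}.
$$

An epoch has $mH\le E_1$ steps. So at the $j$-th visit to a pair, the denominator for the width $w_t$ then in force is at least $j$. Also, $\sum_{s,a}\sqrt{k(s,a)}\le Sm\sqrt A$. Therefore

$$
\sum_tw_t(s_t,a_t)\le C\iota\sum_{s,a}\big(E_2(s,a)+DE_1\big)\le C\iota^3m\,\frac{\tau S\sqrt A+DS^2AH}{\epsilon}.
$$

**Optimism.** Let $g^+$ and $h^+$ be the gain and bias chosen in an epoch. Then $\|h^+\|_\infty\le D(1+3D\Gamma)$. Widths only decrease, so the final width $w$ satisfies $g^+\ge g(r+\Gamma w,P)-1/T$. By (3), on the pairs played,

$$
g^+-r\le(Ph^+-h^+)+(1+4D\Gamma)w_t .
$$

Sum over the $n\le m^2H$ steps of the run. The first term contributes $m$ boundary terms and a martingale. With probability at least $1-1/(4T)$, these total at most $CD(1+D\Gamma)m\sqrt{H\iota}$. Hence

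$$
n\,g(r+\Gamma w,P)-\sum_tr(s_t,a_t)\le\tfrac12(1+D\Gamma)Wm .
$$

Since $g(r+\Gamma w,P)\ge g^*$, this proves the regret bound. The Bellman inequality of $M$ and the same martingale bound give $\sum_tr(s_t,a_t)\le ng^*+Wm/2$ with probability at least $1-1/(4T)$. Adding the two inequalities with $n=m^2H$ proves the last claim. ∎

## D Proofs of Section 4

### D.1 Proof of Lemma 2

(a) The first run gives $g(r+\Gamma w,P)\le g^*+1\le2$. A strategy that repeatedly travels to $s$ and plays $a$ uses this pair with frequency at least $1/(D+1)$. Hence $\Gamma w(s,a)/(D+1)-1\le2$, and $w(s,a)\le\eta_0$.

(b) The second run gives $g(r+2w,P)\le g^*+\eta_1$. Let $g',h'$ be the gain and bias of a model in $\mathcal V_1$. By (3), $g'+h'\le r+w+Ph'$ on its greedy actions, and $g'+h'\ge r-w+Ph'$ on all actions. So $g(r-w,P)\le g'\le g(r+w,P)$. The right side is at most $g^*+\eta_1$. By convexity, the left side is at least $2g^*-g(r+w,P)\ge g^*-\eta_1$.

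(c) Summing (4) under $\pi$, and applying (1) to $r+2w$, gives

$$
\mathbb E\sum(r+w)\ge n(g^*-\eta_1)-2D,\qquad \mathbb E\sum(r+2w)\le n(g^*+\eta_1)+4D .
$$

Subtracting yields $\mathbb E\sum w\le B$. The first inequality then gives $ng^*-\mathbb E\sum r\le2B$. By (1), this difference is at least $-2D$. ∎

### D.2 Proof of Lemma 3

Let $P_\circ$ be the transition matrix of $\pi_\circ$ in the chosen model. Put $b=\lceil4D\rceil$ and $U=b^{-1}\sum_{j=0}^{b-1}P_\circ^j$.

Compare the first $b$ states of a trajectory with the $b$ states beginning at its first visit to $s_\circ$. Their numbers of visits to any set differ by at most the hitting time. Hence $U(s,\cdot)$ is within total variation $D/b\le1/4$ of $U(s_\circ,\cdot)$, and $U$ contracts total variation by a factor $1/2$.

With $i=\lceil\log_2T\rceil$, every row of $U^i$ is therefore within $1/T$ of $\nu=U^i(s_\circ,\cdot)$. Replacing the chosen model by $M$ for at most $\Lambda$ steps adds at most $\Lambda\eta_0$. ∎

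### D.3 Proof of Lemma 4

Consider one round of a measurement. By Lemmas 2(c), 3 and 7, its total has conditional bias $\preceq\eta_0$ and conditional second moment $\preceq1+L\eta_0^2$. So the measurement has mean squared error $\preceq1/\lambda$. There are $\preceq1$ measurements. By Markov's inequality, except with probability $\preceq1/\lambda$, all their errors are at most $1/(8\Lambda(1+SB))$. Assume this event.

The definition of $\mathcal V$ gives $|u_j^i|\le B$, so the measured functions are indeed bounded by $w$. By (3), the fractions in $\mathcal E_i$ have absolute sum at most $S$. Hence $|\hat{\mathcal E}_i-\mathcal E_i|\le1/(8\Lambda)$ on $\mathcal V$.

Along $\pi$ we have $u^i_j=f+P_iu^i_{j+1}$. Summing this along a trajectory of $M$ started from $\nu$ gives

$$
J(\pi,f)-J_{M_i}(\pi,f)=\mathbb E\sum_j(P-P_i)u^i_{j+1}(s_j,a_j).
$$

Consequently

$$
\mathcal E_i(P')=\mathbb E\sum_j(P'-P)u^i_{j+1}(s_j,a_j)=\langle x^i,P'-P\rangle
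$$

for a vector $x^i\in\mathbb R^{S^2A}$. Thus $M$ is never deleted, and every survivor satisfies $|\langle x^i,P'-P\rangle|\le1/(4\Lambda)$.

In iteration $k$, some $i$ has $|\mathcal E_i(P_i)|=|J_{M_i}(\pi,f)-J(\pi,f)|>1/2$. Put $x_k=x^i$ and $y_k=P_i-P$. Both have Euclidean norm at most $T^2$. Let $V_k=I/(8T^4)+\sum_{j<k}x_jx_j^\top$. For $k\le\Lambda$ we have $y_k^\top V_ky_k\le1/4$, and so $x_k^\top V_k^{-1}x_k>1$ by Cauchy–Schwarz.

The determinant therefore at least doubles in each iteration, which gives $2^k\le(1+8T^9)^{S^2A}$. Hence $k\le CS^2A\iota<\Lambda-1$, and the loop stops because no disagreement remains. Both $M$ and $M_0$ survive, which proves the lemma. ∎

### D.4 Proof of Lemma 5

Write $e=e_\pi$ and $w'=w+2\eta_1\le3\eta_0$. Let $\gamma_\pi$ and $\gamma_0$ be the gap functions associated with $h_\pi$ and $h_0$ in their models. Subtracting their definitions gives

$$
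\gamma_0-\gamma_\pi=\delta+(g_0-g_\pi)+(r_\pi-r_0)+(P_\pi-P_0)h_\pi .
$$

By (3) and Lemma 2(b),

$$
|\delta-(\gamma_0-\gamma_\pi)|\le w'.\tag{7}
$$

The gap $\gamma_\pi$ vanishes on the actions of $\pi$, so $\delta\ge-w'$ there. The gap $\gamma_0$ vanishes on the actions of $\pi_0$, so $\delta\le w'\le\kappa$ there. Hence the mixture defining $\bar\pi$ exists, and $-3\eta_0\le\bar\delta\le\kappa$. The true drift of $u$ is $Pu-u=\delta+e$, and $\|u\|_\infty\le2D$.

**Step 1: the drift is almost nonnegative.** Consider any schedule of $\pi$-windows and $\bar\pi$-windows, and any initial state. Let $m_j$ be the conditional mean of $u(s_{j+1})-u(s_j)$ given $s_j$ and the schedule. Let $y_j$ be the corresponding conditional mean of $(w+w')(s_j,a_j)$. Then

$$
m_j\ge\kappa\mathbb 1\{s_j\in\mathcal C\}-y_j,\qquad |m_j|\le m_j+2y_j,\qquad \mathbb E\sum_jm_j\le4D .
$$

So the number $N_{\mathcal C}$ of visits to $\mathcal C$ in the episode satisfies

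$$
\kappa\,\mathbb EN_{\mathcal C}+\mathbb E\sum_j|m_j|\le8D+3\,\mathbb E\sum_j(w+w').\tag{8}
$$

When only $\pi$ is used, Lemma 2(c) gives $\mathbb EN_{\mathcal C}\preceq1/\kappa$.

**Step 2: probes barely disturb the episode.** Let $I=L/\ell$. Let $\mathcal K$ and $\bar{\mathcal K}$ be the $\ell$-step kernels of $\pi$ and $\bar\pi$ in $M$, and put $\tilde{\mathcal K}=(1-\rho)\mathcal K+\rho\bar{\mathcal K}$. For a function $F$ on states, define

$$
\|F\|_*=\max_s\sum_{i=0}^{I-1}\mathcal K^i|F|(s).
$$

Let $p(s)$ be the probability that a $\pi$-window started at $s$ visits $\mathcal C$. By Step 1, $\|p\|_*\preceq1/\kappa$. The two policies agree until $\mathcal C$ is visited, so $\|\tilde{\mathcal K}(s,\cdot)-\mathcal K(s,\cdot)\|_1\le2\rho p(s)$. The identity

$$
\sum_{i<I}(\tilde{\mathcal K}^i-\mathcal K^i)=\sum_{i<I}\tilde{\mathcal K}^i(\tilde{\mathcal K}-\mathcal K)\sum_{j<I-1-i}\mathcal K^j
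$$

then gives, pointwise,

$$
\Big|\sum_{i<I}(\tilde{\mathcal K}^i-\mathcal K^i)F\Big|\le2\rho\|F\|_*\sum_{i<I}\tilde{\mathcal K}^ip .
$$

Take $F=p$. Since $\rho\|p\|_*\preceq1/\lambda$, we have $2\rho\|p\|_*\le1/2$, and hence $\sum_i\tilde{\mathcal K}^ip\le2\|p\|_*$. So for every $F$,

$$
\Big|\sum_{i<I}(\tilde{\mathcal K}^i-\mathcal K^i)F\Big|\preceq\|F\|_*/\lambda.\tag{9}
$$

For $|f|\le w$, let $F_f(s)$ and $\bar F_f(s)$ be the expected sums of $f$ over one window from $s$, under $\pi$ and $\bar\pi$ respectively. Then $\|F_f\|_*\le B$ and $|\bar F_f-F_f|\le2\ell\eta_0p$. Thus $\|\bar F_f-F_f\|_*\preceq\ell\eta_0/\kappa\le1/\lambda$. By (9), from every initial state,

$$
\Big|\sum_{i<I}\tilde{\mathcal K}^i\bar F_e-\sum_{i<I}\mathcal K^iF_e\Big|\preceq\frac1\lambda,\qquad \sum_{i<I}\tilde{\mathcal K}^i(F_w+\bar F_w)\preceq1.\tag{10}
$$

In particular, $\mathbb E\sum w\preceq1$ in a probed episode.

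**Step 3: moments.** Given its first state $s$, the expression (6) has mean $\bar F_e(s)$. So $\mathbb EX$ is the mean of $\sum_i\tilde{\mathcal K}^i\bar F_e$ under the initial law. The bias bound follows from (10) and Lemma 3.

In a $\bar\pi$-window from any state, $\mathbb E\sum\bar\delta\le4D+\ell\eta_0$. Since $|\bar\delta|\le\bar\delta+6\eta_0$, this gives $\mathbb E\sum|\bar\delta|\le4D+7$. By Lemma 7, the expression (6) has second moment $\preceq1$. The Laplace noise in the window has variance at most $C(H/\epsilon)^2(D^2+\ell\kappa^2)\preceq1$.

Reveal the windows and their coins one at a time. Then $X$ is the sum of $\bar F_e$ over the first states of all windows, plus a martingale. The first part has second moment $\preceq1$, by (10) and Lemma 7. The martingale has $I$ increments, each with conditional variance $\preceq1/\rho$. Hence $\mathbb EX^2\preceq1+L/(\rho\ell)\preceq\sqrt T/\lambda^5$.

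**Step 4: regret.** By (3), $r\ge g_\pi-\gamma_\pi+(h_\pi-Ph_\pi)-w$ at every pair. So the expected regret of the episode is at most

$$
L\eta_1+2D+\mathbb E\sum w+\mathbb E\sum\gamma_\pi .
$$

The first three terms are $\preceq1$. A played pair has $\gamma_\pi\ne0$ only if its state is in $\mathcal C$ and its action is that of $\pi_0$. There, (7) gives $\gamma_\pi\le|Pu-u|+4\eta_0$.

By (8) and (10), a probed episode has $\mathbb EN_{\mathcal C}\preceq1/\kappa$ and $\mathbb E\sum|m_j|\preceq1$. Therefore

$$
\mathbb E\sum_j(Pu-u)^2\le\mathbb E\sum_j\big(u(s_{j+1})-u(s_j)\big)^2=\mathbb E\big[u(s_{L+1})^2-u(s_1)^2\big]-2\,\mathbb E\sum_ju(s_j)m_j\preceq1 .
$$

Cauchy–Schwarz now gives $\mathbb E\sum\gamma_\pi\preceq\kappa^{-1/2}+\eta_0/\kappa\preceq\lambda^3$. The steps outside the episode cost at most $2\Lambda$. ∎

### D.5 Proof of Lemma 6

By Lemma 5, each average in Stage 3 has mean squared error $\preceq1/\lambda$. So, except with probability $\preceq1/\lambda$, the conclusion of Lemma 4 holds and all these averages have error at most $1$. Then $|\hat\Omega-\Omega|\le2$ on the spanner, and $|\hat\Omega-\Omega|\le2S^2A$ on $\Pi$.

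Sum (4) over an episode, apply Lemma 4 to the Bellman error, and use (5). This gives

$$
|J(\pi,r)-Lg_0-b(\pi)-\langle\phi(\pi),\vartheta\rangle|\le2D+1+2S^2A\le\Lambda/2.\tag{11}
$$

Now consider a round of $\pi$, and let $\xi_t=h_\pi(s_{t+1})-Ph_\pi(s_t,a_t)$. By (4),

$$
r(s_t,a_t)-g_0=h_\pi(s_t)-h_\pi(s_{t+1})+\xi_t+\zeta_t,\qquad |\zeta_t|\le w(s_t,a_t)+2\eta_1.\tag{12}
$$

The left side lies in $[-2,2]$. So any sum of at most $\lceil D\rceil$ consecutive $\xi_t$ is bounded by $CD$. Group the martingale differences $\xi_t$ into blocks of this length. A sum of $n\ge D$ of them then has second moment at most $CDn$, and has absolute value at most $C\iota\sqrt{Dn}$ with probability at least $1-T^{-10}$.

Consider one user's sum. Her terms $\bar r_t-r(s_t,a_t)$ total at most $C\iota(\tau+\sqrt H)$ in absolute value, by (2) and Freedman's inequality. Her terms $r(s_t,a_t)-g_0$ total at most $2H$. If $H>D$, they total at most $C\iota\sqrt{DH}$, by (12). Hence her clipping at $G$ is active with probability at most $2T^{-10}$. Since $\tau\le T$, this clipping changes the round total by at most $1$ in $L^2$ norm.

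The unclipped total has mean within $1$ of $J(\pi,r)-Lg_0$, by Lemmas 2(c) and 3. With (11), this proves the bound on $\mathbb EZ$.

For the variance, the $\xi_t$ and the boundary terms contribute $CDL$. The reward noise contributes $L(1+\tau^2/H)$, and the Laplace noise contributes $CLG^2/(H\epsilon^2)$. By Lemma 7, $\mathbb E(\sum\zeta_t)^2\preceq1$. Thus $\mathrm{Var}\,Z\le CL\sigma^2$. Finally, $|\mathbb EZ|\le\Lambda+B+1\le\sqrt L$. ∎

### D.6 Proof of Theorem 3

Every user sends either the message of Algorithm 1, or at most one query per step, or one clipped sum. Each is $\epsilon$-LDP on every history.

**Preparatory stages.** Stage 1 fails with probability at most $2/T$, which contributes $O(1)$ regret. Its first run lasts $\preceq\lambda^{40}$ steps, hence at most $\sqrt T$ steps. Its second run lasts at most $T/8$ steps and has regret at most $2\sqrt T$.

Stages 2 and 3 use $\preceq N$ rounds, hence $\preceq T/\lambda^4$ steps. By Lemmas 2(c) and 5, their expected regret is $\preceq N\lambda^3\preceq\sqrt T/\lambda$, which is at most $\sqrt T$.

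There are $R\le T/L\le\sqrt T/\Lambda$ complete rounds in total. The steps outside episodes therefore cost $O(\sqrt T)$. By Lemma 2(c), every episode of Stage 4 has expected regret at most $2B$, even if it is incomplete or the event of Lemma 6 fails. So that failure contributes $\preceq\sqrt T/\lambda$.

**Elimination.** Assume the event of Lemma 6. In phase $j$, for a surviving $\pi$, the weight $\phi(\pi)^\top V^+\phi(\pi_k)$ has second moment at most $SA$. Hence $\phi(\pi)^\top V^+\phi(\pi_k)Z_k$ has conditional mean within $\Lambda\sqrt{SA}$ of $\langle\phi(\pi),\vartheta\rangle$, and conditional second moment at most $\mathsf s^2$. Clipping changes its mean by at most $\mathsf s\sqrt{\iota'/2^j}$.

Apply Freedman's inequality with a union bound over policies and phases. With probability at least $1-1/T$, every score in every phase $j$ is within $\Delta_j$ of $b(\pi)+\langle\phi(\pi),\vartheta\rangle$. A maximizer of this expression over $\Pi$ then survives every phase, and all survivors of phase $j$ are within $4\Delta_j$ of it.

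The set $\Pi$ contains a greedy policy $\pi^*$ of $M$, and $J(\pi^*,r)\ge Lg^*-2D$ by (1). With (11) and Lemma 3, each episode in phase $j+1$ has expected regret at most $4\Delta_j+C\Lambda$. Summing over phases bounds the regret of Stage 4 by

$$
C\big(\mathsf s\sqrt{\iota'R}+R\Lambda\sqrt{SA}+\sqrt T\big)\le C\sigma S\sqrt{AT\iota}.
$$

Finally,

$$
\sigma\le\sqrt D+\frac{C\iota}{\epsilon}\Big(\sqrt{\min\{H,D\}}+\frac{\tau}{\sqrt H}\Big),\qquad \frac{\tau S\sqrt{AT}}{\epsilon\sqrt H}=T\tau\beta .
$$

Adding the clipping error $2T\tau\beta$ completes the proof. ∎

## E Proofs of Section 5

We prove Theorem 4. Apart from the problem parameters and those of Section 5, the symbols in this appendix are local to it. We make three choices, where $c_0$ is a small absolute constant.

| Case | Family | Parameters | Gap scale $\gamma$ |
|---|---|---|---|
| I | Rare transitions | $p=8/D$, $\ \Delta=c_0S\sqrt{A/(pT)}$ | $\Delta$ |
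| II | Rare transitions | $p=\max\{8/D,1/(4H)\}$, $\ \Delta=c_0S\sqrt{A/(pT)}/\epsilon$ | $\Delta$ |
| III | Rare rewards | $\beta'=c_0\beta$ | $\tau\beta'$ |

The three values of $T\gamma$ are the three terms of $\mathfrak R$, up to constants. It suffices to prove regret at least $cT\gamma$ in each case. The assumption on $T$ ensures that $T\gamma\ge CD$ for any required constant $C$, and that

$$
\gamma\le\frac{\epsilon^2}{240\,Dn^2H^2}.\tag{13}
$$

Draw the $\theta_x$ independently. Each is $0$ with probability $1/2$, and uniform on $\{1,\dots,A\}$ otherwise. Write $\bar{\mathbb E}$ for expectation that includes this draw.

### E.1 Regret and Blocks

For rare transitions, let $m$ be the fraction of contexts with $\theta_x\ne0$. The Bellman equation is solved by

$$
g=\frac{1+m\Delta}{2+m\Delta},\quad h(o)=0,\quad h(+)=\frac{2(1-g)}p,\quad h(x)=-g+2(1-g)\big(1+\Delta\mathbb 1\{\theta_x\ne0\}\big),
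$$

with $h(+')=h(+)-1+g$. For rare rewards, it is solved by $g=m\gamma/2$, $h(o)=0$ and $h(x)=\gamma\mathbb 1\{\theta_x\ne0\}-g$. In both families, $h$ at a tree node is $-1-g$ plus the larger value at its children.

So a wrong action at a context with $\theta_x\ne0$ has gap at least $\gamma/2$. Entering the tree has gap at least $\log_2n-1\ge\frac12\log_2n$, and it leads to $\log_2n$ steps at tree nodes. Let $N_{\rm wrong}$ count the wrong actions and $N_{\rm tree}$ the steps at tree nodes. By (1),

$$
\mathrm{Regret}\ge\tfrac\gamma2\,\mathbb EN_{\rm wrong}+\tfrac12\,\mathbb EN_{\rm tree}-2D.\tag{14}
$$

We may assume $\bar{\mathbb E}N_{\rm tree}\le T\gamma$, since otherwise we are done.

Group consecutive sessions into *blocks* of two, ignoring a final unpaired session. Since $\log_2n$ is even, contexts occur only at even times. Every block therefore begins and ends at $o$, at $+$, or at a tree node.

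Condition on the server's coins and on its observations before a block. Let $z$ be the block's two messages and $\omega$ its trajectory. Compare each channel with its output on a fixed input. The joint law of the block then has the form

$$
q(dz)\,f_z(\omega)\,\mathsf P^z(d\omega),\qquad e^{-2\epsilon}\le f_z\le e^{2\epsilon}.\tag{15}
$$

The probability measure $q$ and the functions $f_z$ do not depend on $\theta$. The law $\mathsf P^z$ runs the MDP with the rules determined by $z$, from the posterior law $\nu$ of the block's first state. Write $\mathsf E$ for its expectation.

Let $\alpha$ be the $\mathsf P^z$-probability that the block contains a tree node. If the last state of a block is a tree node, then so is its predecessor. By (15),

$$
\bar{\mathbb E}\sum_{\rm blocks}\int\alpha\,q(dz)\le e^2T\gamma.\tag{16}
$$

Fix $\theta$. Let $\mathcal I$ be the set of pairs $i=(x,a)$ with $\theta_x=0$, and let $\theta^i$ be $\theta$ with $\theta_x$ changed to $a$. Let $N_i$ count the plays of $i$ in the block. A context is entered either uniformly from the hub or from the tree. Hence

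$$
\sum_iN_i\le H,\qquad \mathsf EN_i\le H(1/n+\alpha).\tag{17}
$$

We add some information to the server's transcript. In Cases I and III, we reveal the last state of every block. In Case II, call a block *quiet* if $\alpha\le e^{-4}/(144n)$. If a quiet block ends in $\{o,+\}$, we reveal only that fact. Otherwise we reveal the last state.

Here $\alpha$ is always computed under $\theta$, as a function of the transcript, and the same rule is applied under each $\theta^i$. Let $\mathrm{KL}_i$ be the divergence $\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^i})$ between the laws of the enlarged transcript.

### E.2 The Information Bound

**Lemma 8.** *In all three cases, $\bar{\mathbb E}\sum_{i\in\mathcal I}\mathrm{KL}_i\le Cc_0^2\,nA$.*

*Proof.* By the chain rule, it suffices to bound the conditional divergences of single blocks under $\theta$.

**Case III.** For fixed $z$, states and actions have the same law under $\theta$ and $\theta^i$. Given them, the rewards can be coupled to differ with probability at most $\beta'N_i$. The oscillation of $f_z$ is at most $8\epsilon$.

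Let $\mathbb 1_y$ indicate that the last state is $y$. The two densities of $(z,y)$ differ by at most $8\epsilon\beta'\,\mathsf E[N_i\mathbb 1_y]$, and both are at least $e^{-2}\mathsf P^z(y)$. By (17),

$$
\sum_y\sum_i\frac{\mathsf E[N_i\mathbb 1_y]^2}{\mathsf P^z(y)}\le H\sum_y\max_i\mathsf E[N_i\mathbb 1_y]\le H^2(1/n+2\alpha).
$$

The last step treats $y=o$ and the tree nodes separately. Bound KL by $\chi^2$ and use (16) and (13). The total is at most

$$
C\epsilon^2\beta'^2H^2(K/n+T\gamma)\le C\epsilon^2\beta'^2HT/n\le Cc_0^2nA .
$$

**Likelihood ratios in Cases I and II.** Put $\chi=p\Delta^2H/n$. For fixed $z$ and a fixed first state, let $\psi_i(\omega)$ be the likelihood ratio of $\theta^i$ to $\theta$. Each play of $i$ multiplies it by $1+\Delta$ or by $1-p\Delta/(1-p)$. Hence $|\log\psi_i|\le\Delta N_i\le1$. Summing martingale variances gives

$$
\mathsf E(\psi_i-1)^2\le Cp\Delta^2\,\mathsf EN_i\le C\chi(1+n\alpha).\tag{18}
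$$

For $i\ne i'$, no step changes both ratios, so $\psi_i\psi_{i'}$ has mean $1$. The functions $\psi_i-1$ are therefore orthogonal, conditionally on the first state.

**The posterior of the hidden state.** Let $\nu^i$ be the posterior of the first state under $\theta^i$. Put $d_i=d_{\rm H}(\nu^i,\nu)$, with $d_i=0$ if that state was revealed. We claim that, on every history,

$$
\nu\ge e^{-4}/12\ \text{ on its support},\qquad \|d\|_2\le C\sqrt\chi.\tag{19}
$$

This is trivial when the state is revealed. It remains to show that (19) is preserved by a quiet block in Case II that ends in $\{o,+\}$. Such a block starts in $\{o,+\}$.

First suppose that the tree is never entered. The probability $x_j$ of being at $+$ after $2j$ steps satisfies

$$
x_{j+1}\ge p+(1-2p)x_j,\qquad 1-x_{j+1}\ge p+(1-3p)(1-x_j).
$$

Since $pH\ge1/4$, both $x_H$ and $1-x_H$ are at least $1/6$.

In a quiet block, the tree is entered with probability at most $1/(12n)$ from each first state $y$ in the support of $\nu$. So for these $y$ and for $y'\in\{o,+\}$, the numbers

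$$
\mathsf T(y,y')=\mathsf E[f_z\mathbb 1_{y'}\mid\text{first state }y]
$$

lie in $[e^{-2}/12,e^2]$, and their row sums are at most $e^2$. The next posterior is proportional to $\nu\mathsf T$. This proves the first part of (19).

Under $\theta^i$, the next posterior is proportional to $\nu^i\mathsf T^i$, where $\mathsf T^i$ has an extra factor $\psi_i$ inside the expectation. Bessel's inequality and the conditional form of (18) give $\sum_i(\mathsf T^i-\mathsf T)^2(y,y')\le C\chi$. By the triangle inequality and Birkhoff's theorem, there is an absolute $\varkappa<1$ with

$$
d_{\rm H}(\nu^i\mathsf T^i,\nu\mathsf T)\le\varkappa d_i+C\max_{y,y'}|\mathsf T^i-\mathsf T|(y,y').
$$

Taking $\ell_2$ norms over $i$ gives $\|d_{\rm new}\|_2\le\varkappa\|d\|_2+C\sqrt\chi$. This proves (19). By (13) and the choice of $c_0$, it also gives $d_i\le1$.

**The divergence of one block.** Let $\varrho_i$ be the ratio $\nu^i/\nu$ at the first state, so that $|\varrho_i-1|\le2d_i$. The full likelihood ratio is $\Psi_i=\varrho_i\psi_i\in[e^{-2},e^2]$. Write $\Psi_i-1=(\varrho_i-1)+\varrho_i(\psi_i-1)$. The second terms are orthogonal. Hence (18) and (19) give, for every function $F$,

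$$
\sum_i(\Psi_i-1)^2\le C\Delta^2H^2,\qquad \sum_i\mathsf E[F(\Psi_i-1)]^2\le C\chi(1+n\alpha)\,\mathsf EF^2.\tag{20}
$$

Since $\mathsf E\Psi_i=1$, we may replace $\mathsf EF^2$ by $\mathsf E(F-1)^2$ in the second bound.

The likelihood ratios are bounded above and below, so KL is at most a constant times $\chi^2$ in either direction. For fixed $z$, a revealed event $E$ therefore contributes at most

$$
C\sum_i\frac{\mathsf E[F(\Psi_i-1)]^2}{\mathsf EF},\qquad F=f_z\mathbb 1_E .
$$

There are three situations.

- For any $E$, Cauchy–Schwarz and the first bound in (20) give $C\Delta^2H^2\,\mathsf P^z(E)$. We use this for tree nodes, and for all outcomes of non-quiet blocks in Case II. These contributions total at most $Cn\Delta^2H^2\alpha$.
- In Case I, the outcomes $o$ and $+$ each contribute at most $C\chi(1+n\alpha)$, because $\mathsf EF^2\le e^2\,\mathsf EF$.
- In a quiet block of Case II, the outcome $\{o,+\}$ has $\mathsf EF\ge c$ and $\mathsf E(F-1)^2\le C(\epsilon^2+\alpha)$. It contributes at most $C\chi(\epsilon^2+\alpha)$.

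Let $\epsilon'=1$ in Case I and $\epsilon'=\epsilon$ in Case II. Each block contributes at most $C\int(\epsilon'^2\chi+n\Delta^2H^2\alpha)\,q(dz)$. By (16) and (13), the total is at most

$$
C\big(\epsilon'^2p\Delta^2T/n+n\Delta^3H^2T\big)\le C\epsilon'^2p\Delta^2T/n\le Cc_0^2nA. \qquad ∎
$$

### E.3 Proof of Theorem 4

Choose $c_0$ so that the bound in Lemma 8 is at most $10^{-4}nA$. Let $\mathrm{TV}_i$ be the total variation distance between the two transcript laws. By the inequalities of Pinsker and Jensen,

$$
\bar{\mathbb E}\,\frac1{nA}\sum_{i\in\mathcal I}\mathrm{TV}_i\le\frac1{100}.\tag{21}
$$

Call a visit to a context *direct* if it comes straight from the hub. Let $N_{\rm dir}$ count the direct visits within blocks. Each step at the hub leads to at most one step at a context, and then to at most $4$ expected steps in $\{+,+'\}$. The number of hub steps within blocks is at most $N_{\rm dir}+N_{\rm tree}$, and the blocks cover at least $T/2$ steps. Hence

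$$
\mathbb E_\theta N_{\rm dir}\ge T/12-2\,\mathbb E_\theta N_{\rm tree}.\tag{22}
$$

Fix $\theta$. For each block, take the conditional expectation under $\theta$, given the earlier transcript, of the number of direct visits to $x$ at which $a$ is played. Let $U_{x,a}$ be the sum of these over blocks, and let $U_x=\sum_aU_{x,a}$. These are functions of the transcript. They satisfy $0\le U_x\le T/(2n)$ and $\mathbb E_\theta U_x=\mathbb E_\theta N_{\rm dir}/n$.

Under $\theta^i$, each of these conditional expectations is at least $e^{-4}$ times its value under $\theta$. In Cases I and II this follows from $\Psi_i\ge e^{-2}$, and in Case III it follows from (15). So for $i=(x,a)$, the expected number of wrong actions at $x$ under $\theta^i$ is at least

$$
e^{-4}\,\mathbb E_{\theta^i}[U_x-U_{x,a}]\ge e^{-4}\Big(\mathbb E_\theta[U_x-U_{x,a}]-\frac T{2n}\mathrm{TV}_i\Big).
$$

The average of $U_x-U_{x,a}$ over $a$ is at least $U_x/2$. The prior gives equal mass to $\theta_x=0$ and $\theta_x\ne0$. Let $n_0$ count the contexts with $\theta_x=0$, so that $\bar{\mathbb E}n_0=n/2$. Averaging over $a$ and $\theta$ and summing over $x$ gives

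$$
\bar{\mathbb E}N_{\rm wrong}\ge e^{-4}\,\bar{\mathbb E}\Big[\frac{n_0}{2n}\,\mathbb E_\theta N_{\rm dir}-\frac T{2nA}\sum_{i\in\mathcal I}\mathrm{TV}_i\Big].
$$

By (21), (22) and (13), the right side is at least $e^{-4}T\,(1/48-\gamma-1/200)\ge e^{-4}T/100$.

By (14), the average regret is at least $cT\gamma$, so some instance has at least this regret. Taking the largest of the three cases proves Theorem 4. Together with Theorems 2 and 3, it proves Theorem 1. ∎
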